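\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Nat}{\operatorname{Nat}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\tree}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Optimal Mistake Bound and the Complete Taxonomy\\ of End-to-End Autoregressive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoregressive model answers a prompt by running a next-token generator for $M$ steps. Doron-Arad, Mehalel and Mossel \cite{DMM} studied online learning of such a model when only the last token is revealed. For binary generator classes of Littlestone dimension $d$, they proved that the mistake bound is $O(d\log(dM))$, that order $d\log M$ can occur, and that every monotone, subadditive, sub-logarithmic growth rate occurs up to constant factors.

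We find the exact worst case. For every fixed $d$, the largest possible mistake bound is
\[
\left\lfloor d\log_2 M+(d-1)\log_2\log_2 M+\log_2\frac{2d^{d-1}}{d!}+o(1)\right\rfloor ,
\]
which determines it exactly for almost all $M$. A single explicit class gives the lower bound for all $M$. The error term is controlled uniformly in $d$, and the formula extends to $K$ tokens with $(K-1)M$ in place of $M$. This answers a question of \cite{DMM} on the role of the alphabet size. The iterated logarithm is specific to online learning: the largest possible VC dimension is $d\log_2M+O(d)$.

We also replace the regularity assumptions of the taxonomy by a necessary and sufficient condition. A function $r\ge1$ is, up to constant factors, the mistake bound of some Littlestone class if and only if $r(M+k)=O(r(M)+\log k)$. All the rates covered by \cite{DMM} are realized up to an additive constant.
\end{abstract}

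\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A language model reaches its answer by writing tokens one after another, and whoever checks the answer often sees none of the tokens before it. A learner who is told only that the final token was wrong must decide which of the hidden steps to blame. Longer generations offer more candidates, so learning should slow down as the generation grows. This paper measures that slowdown exactly.

Joshi et al.\ \cite{Joshi} formalized autoregressive learning in the PAC setting. Hanneke, Mehalel and Moran \cite{HMM} then showed that the sample complexity can depend on the generation length in many different ways. Doron-Arad, Mehalel and Mossel \cite{DMM} introduced the online version, in which an adversary chooses the prompts. They showed that the generation length costs nothing when the chain of thought is visible. When it is hidden, their main result is a taxonomy: the mistake bound has a logarithmic ceiling, and all sufficiently regular rates below the ceiling occur.

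That taxonomy leaves two matters open. The height of the ceiling is known only up to a large constant factor, and only for two tokens. Also, the conditions on the rate are sufficient but not necessary. We address both, after recalling the model.

\subsection{The autoregressive online learning model}

Let $\Sigma=\{0,\dots,K-1\}$ with $K\ge2$. A \emph{generator} is a map $f:\Sigma^\star\to\Sigma$. From a prompt $z_0=x$ it produces the strings $z_{i+1}=z_if(z_i)$, and its answer after $M$ steps is
\[
f^{\etoe-M}(x):=f(z_{M-1}).
\]
A \emph{base class} $\cF$ is a nonempty set of generators, and $\cF^{\etoe-M}:=\{f^{\etoe-M}:f\in\cF\}$. The class is \emph{binary} if $K=2$.

In \emph{end-to-end learning}, a deterministic learner repeatedly receives a prompt $x$, guesses a token, and is shown $f_\star^{\etoe-M}(x)$, where $f_\star\in\cF$ is unknown. Its \emph{mistake bound} is the worst-case number of wrong guesses. Throughout, logarithms are in base $2$, $\N=\{0,1,\dots\}$, and $[n]=\{1,\dots,n\}$.

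\section{Results}

\subsection{Background on the known bounds}

The optimal mistake bound of a class is its Littlestone dimension $\LD(\cdot)$; see Section~\ref{sec:prel}. We therefore study
\[
L_\cF(M):=\LD(\cF^{\etoe-M}),\qquad
\Lambda_K(d,M):=\sup\{L_\cF(M):\cF\subseteq\Sigma^{\Sigma^\star},\ \LD(\cF)\le d\}.
\]
Theorems 2.3--2.5 of \cite{DMM} give the following for $K=2$.
\begin{enumerate}
\item $\Lambda_2(d,M)=O(d\log(dM))$.
\item There is a class of dimension $O(d)$ with $\VC(\cF^{\etoe-M})=\Omega(d\log M)$ for all large $M$. The proof uses a random class of dimension at most $100d+1$ that shatters $\lfloor d\log M/600\rfloor$ prompts.
\item If $r:\N_+\to\N_+$ is non-decreasing, subadditive and eventually at most $\frac14\log M$, then $L_\cF(M)=\Theta(r(M))$ for some class of dimension one.
\end{enumerate}
The first item comes from the inequality $2^m\le\binom{mM}{\le d}$ for $m=L_\cF(M)$. Solved carefully, that inequality already gives $m\le d(\log M+\log\log M+O(1))$.

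\subsection{The optimal end-to-end mistake bound}

Put $N:=(K-1)M$, and for $N\ge4$ define
\begin{equation}\label{eq:Phi}
\Phi_d:=d\log N+(d-1)\log\log N+\log\frac{2d^{d-1}}{d!},
\qquad
\eps:=\frac{\log\log N}{\min\{\log N,\sqrt M\}}.
\end{equation}
For a fixed alphabet, $\eps=O(\log\log M/\log M)$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For all $d\ge1$ and $K\ge2$ there is an explicit base class $\cU_d$ with $\LD(\cU_d)=d$ such that, for every $M\ge2$ with $N\ge4$,
\[
\lfloor\Phi_d-Cd\eps\rfloor\le L_{\cU_d}(M)\le\Lambda_K(d,M)\le\lfloor\Phi_d+Cd\eps\rfloor .
\]
\end{theorem}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. For fixed $d$, the upper bound improves on the counting inequality of \cite{DMM} by $\log\log M$, up to an additive constant. The lower bound shows that all of the remaining $d-1$ iterated logarithms are necessary.

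\begin{corollary}\label{cor:main}\leavevmode
\begin{enumerate}
\item For fixed $d$ and $K$, we have $|\Lambda_K(d,M)-\lfloor\Phi_d\rfloor|\le1$ for all large $M$, and $\Lambda_K(d,M)=\lfloor\Phi_d\rfloor$ for a set of $M$ of natural density one.
\item For fixed $K$, uniformly in $d$ and $M\ge4$,
\[
\Lambda_K(d,M)=d\log N+(d-1)\log\log N+O(d).
\]
\item As $N\to\infty$, uniformly in $d$, $K$ and $M\ge2$,
\[
\Lambda_K(d,M)=(1+o(1))\,d\,(\log M+\log K).
\]
\end{enumerate}
\end{corollary}

Section~4 of \cite{DMM} asks whether a factor of $\log|\Sigma|$ is needed for larger alphabets. By the third item, a dependence on $\log|\Sigma|$ is unavoidable, but it is added to $\log M$ and does not multiply it.

\subsection{A separation from the statistical setting}

For binary classes, \cite{Joshi} proved that $\VC(\cF^{\etoe-M})=O(\LD(\cF)\log M)$, and \cite{DMM} matched this up to a constant factor. At that precision the statistical and online ceilings look the same. They differ in the second-order term. Below, $\Nat$ denotes the Natarajan dimension, which equals the VC dimension when $K=2$.

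\begin{theorem}\label{thm:vc}
Let $d\ge1$ and $K,M\ge2$. Every base class with $\LD(\cF)\le d$ satisfies
\[
\Nat(\cF^{\etoe-M})\le d(\log N+5).
\]
Moreover, $\Nat(\cU_d^{\etoe-M})\ge d\lfloor\log N\rfloor$.
\end{theorem}

Theorem~\ref{thm:vc} is proved in Section~\ref{sec:vc}. The end-to-end lower bounds listed above all shatter a fixed set of prompts. The theorem shows that, for $d\ge2$, no argument of that kind can prove Theorem~\ref{thm:main}.

\subsection{The complete taxonomy}

We next look below the ceiling.
\begin{center}
\fbox{Exactly which functions of $M$ are mistake bounds of Littlestone classes?}
\end{center}
By a \emph{rate} we mean an arbitrary function $r:\N_+\to[1,\infty)$.

\begin{theorem}\label{thm:taxonomy}
For every rate $r$, the following are equivalent.
\begin{enumerate}
\item[(a)] $L_\cF(M)=\Theta(r(M))$ for some base class over a finite alphabet with $\LD(\cF)<\infty$.
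\item[(b)] $L_\cF(M)=\Theta(r(M))$ for some binary base class with $\LD(\cF)=1$.
\item[(c)] There is a constant $A$ such that $r(M+k)\le A\,(r(M)+\log k)$ for all $M,k\ge1$.
\end{enumerate}
\end{theorem}

Thus a mistake bound may fall abruptly, but it can rise only gradually. For example, the rate $1+\log(1+M-2^{\lfloor\log M\rfloor})$ is realizable, although it climbs to about $\log M$ and returns to $1$ at every power of two. On the other hand, being monotone and at most logarithmic is not enough. Let $M_1=2$ and $M_{i+1}=2^{M_i}$. A rate equal to $\log M_i$ on each interval $[M_i,M_{i+1})$ violates (c) with $k=1$.

In dimension one the characterization extends to the leading constant. Set $r(0):=0$ and define the \emph{logarithmic envelope} of $r$ by
\[
\hat r(M):=\min_{0\le s\le M}\{r(s)+\log(M-s+1)\}.
\]

\begin{theorem}\label{thm:envelope}
Let $r$ be a rate.
\begin{enumerate}
\item Some binary class with $\LD(\cF)=1$ satisfies $\lfloor\hat r(M)\rfloor\le L_\cF(M)\le\hat r(M)+5$ for all $M\ge1$.
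\item Suppose $r(M)\to\infty$. Some binary class with $\LD(\cF)=1$ satisfies $L_\cF(M)=(1+o(1))r(M)$ if and only if $\hat r(M)=(1-o(1))r(M)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:taxonomy}. Every rate treated in \cite{DMM} satisfies $r(s+k)\le r(s)+r(k)\le r(s)+\log k+O(1)$, so $\hat r=r-O(1)$. For those rates, the first item improves the guarantee $\Theta(r(M))$ to $r(M)+O(1)$.

\section{Proof sketches of the main results}

\subsection{Proof sketch of Theorem~\ref{thm:main}: the optimal mistake bound}

Let the standard optimal algorithm for $\cF$ generate the trajectory. If its answer is wrong, there are $N$ possibilities for the first wrong step and the correct token there, and each lowers the dimension. We obtain a population of experts, in which an expert that errs is replaced by $N$ offspring, for at most $d$ generations.

There are roughly $N^j$ experts of generation $j$, so they can visit only a small part of a shattered tree beyond depth about $j\log N$. Hence essentially only those lineages matter in which generation $j$ reproduces by time $j\log N$, for every $j<d$. Such timetables are counted by parking functions, and there are about $\frac{d^{d-1}}{d!}(\log N)^{d-1}$ of them. Multiplying by $N^d$, and by $2$ for the first round, gives $2^{\Phi_d}$.

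For the lower bound we realize this population in an actual class. The target is a vector in $\N^d$, and each generated token compares one coordinate with at most $K-1$ constants. The difficulty is that the same $M$ tokens must both locate the target in the current population and create $N$ new offspring. Done directly, this takes up to $dM$ tokens.

We avoid the loss by making every new brood wait about $2\log\log N$ rounds before it may reproduce. It is halved in each of these rounds. Ancestors then come from short lists and are cheap to locate, which leaves almost all tokens for reproduction. The waiting time is negligible compared with $\log N$, so few timetables are lost.

\subsection{Proof sketch of Theorem~\ref{thm:vc}: the statistical bound}

On a fixed shattered set we may choose which prompt to examine next. A subclass that realizes many patterns is fairly balanced on some prompt. Splitting there lowers the dimension and keeps about a $1/N$ fraction of the patterns. Since no waiting is involved, there are no timetables to count.

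\subsection{Proof sketches of Theorems~\ref{thm:taxonomy} and~\ref{thm:envelope}: the taxonomy}

A generation of length $M+k$ is a generation of length $M$ from a prompt that is $k$ tokens longer. Guessing those $k$ tokens costs only logarithmically in $k$, which gives necessity.

For sufficiency we build, for each $s$, a binary search of depth $\lfloor\hat r(s)\rfloor$ whose answers appear at step $s$. At longer horizons the answers have already passed. At horizon $s-k$ only intervals of length greater than $k$ can be queried, which removes about $\log(k+1)$ levels of the search. The envelope allows exactly this much.

\section{Future work}

\paragraph{Short generations.}
The error $d\eps$ in Theorem~\ref{thm:main} does not vanish when $M$ is fixed. We do not determine $\lim_{d\to\infty}\Lambda_2(d,M)/d$ for a fixed $M$, nor the second-order term for fixed $M$ as $K\to\infty$.

\paragraph{Leading constants in higher dimension.}
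Theorem~\ref{thm:taxonomy} covers all dimensions, whereas Theorem~\ref{thm:envelope} concerns dimension one. Which rates are realized up to a factor of $1+o(1)$ in a given dimension $d\ge2$?

\section{Additional related work}

\paragraph{Autoregressive learning.}
In the PAC setting, \cite{HMM} realize every monotone subadditive rate as an end-to-end VC dimension, and note that this condition is only sufficient. Later work treats the optimal sample complexity with chain-of-thought supervision \cite{Li,ALM}, stochastic generators \cite{DMMstoch}, and the VC dimension of autoregressive linear thresholds \cite{DMMltf}. To our knowledge, \cite{DMM} has the best previous end-to-end mistake bounds for general Littlestone classes.

\paragraph{Compositions and branching experts.}
Splitting an online learner into copies that guess the missing feedback is a classical technique \cite{CFHW,AL,BPS}, and our upper bounds start from it. It has been used for the related problem of combining $k$ classes by a Boolean function. There, Geneson and Tang \cite{GT} improve on \cite{AL} and prove the upper bound $(1+o(1))\log k\sum_i\LD(\cF_i)$, with a lower bound of half that size. See also \cite{ABMS,GGKM}.

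\section{Technical preliminaries}\label{sec:prel}

\subsection{Littlestone trees and dimensions}

A \emph{Littlestone tree} is a perfect binary tree with an instance at each internal node and two distinct labels on the edges leaving that node. A function \emph{realizes} a leaf if it maps every instance on the path to that leaf to the label of the edge taken. A class $\cH$ \emph{shatters} the tree if each leaf is realized by a member of $\cH$. The dimension $\LD(\cH)$ is the supremum of the depths of shattered trees. A nonempty class has dimension $0$ exactly when it is a singleton.

For any label set, the optimal deterministic mistake bound for $\cH$ equals $\LD(\cH)$ \cite{Lit,DSBS}. For finite $\cH$, the halving algorithm makes at most $\log|\cH|$ mistakes. We regard learners as defined on all input sequences, including unrealizable ones.

The \emph{Natarajan dimension} $\Nat(\cH)$ is the largest $m$ for which there are $m$ instances, each with a pair of distinct labels, such that all $2^m$ choices of labels are realized in $\cH$.

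\subsection{A splitting lemma}

The following is the standard optimal algorithm of \cite{Lit}, run along a trajectory.

\begin{lemma}\label{lem:split}
Let $V$ be a base class with $\LD(V)<\infty$. There is a generator $h_V$ with the following property. For every $M\ge1$ and prompt $x$, there is a family $\cS(V,x)$ of at most $N=(K-1)M$ nonempty subclasses of $V$ such that:
\begin{enumerate}
\item each subclass has dimension at most $\LD(V)-1$;
\item every $f\in V$ that lies in none of them generates the same $M$ tokens from $x$ as $h_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V_{z\to a}=\{f\in V:f(z)=a\}$. For each string $z$, at most one symbol $a$ makes $V_{z\to a}$ nonempty and of dimension $\LD(V)$, since two such symbols would give a shattered tree of depth $\LD(V)+1$. Let $h_V(z)$ be this symbol, or $0$ if there is none.

Let $z_0=x,z_1,\dots$ be the strings produced by $h_V$. Take the nonempty classes $V_{z_i\to a}$ with $0\le i<M$ and $a\ne h_V(z_i)$. A function outside all of them agrees with $h_V$ on $z_0,\dots,z_{M-1}$.
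\end{proof}

\subsection{Counting timetables}

From now on we write $\ell:=\log N$ and $c_j:=j^{j-1}/j!$, so that
\[
\Phi_d=\log\bigl(2c_dN^d\ell^{d-1}\bigr).
\]
Direct computation and the bounds $e(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$ give
\begin{equation}\label{eq:cj}
\frac{c_{j+1}}{c_j}=\Bigl(1+\frac1j\Bigr)^{j-1}\in[1,e],
\qquad
e^{j-1}j^{-3/2}\le c_j\le e^{j-1}.
\end{equation}

\begin{lemma}\label{lem:parking}
Let $j,\lambda\in\N_+$. Consider the sequences $(u_1,\dots,u_{j-1})$ of positive integers with $u_i\le i\lambda$ for all $i$. At most $c_j\lambda^{j-1}$ of them are strictly increasing, and at least $c_j\lambda^{j-1}$ are non-decreasing.
\end{lemma}

\begin{proof}
The case $j=1$ is trivial. A \emph{parking function} of length $j-1$ is a vector of positive integers whose $i$-th smallest entry is at most $i$, for every $i$. There are $j^{j-2}$ of them \cite{KW}.

Let $W$ be the set of vectors in $\N_+^{j-1}$ whose $i$-th smallest entry is at most $i\lambda$, for every $i$. Applying $u\mapsto\lceil u/\lambda\rceil$ to each entry is a $\lambda^{j-1}$-to-one map from $W$ onto the parking functions. Hence $|W|=(j-1)!\,c_j\lambda^{j-1}$. A strictly increasing sequence has exactly $(j-1)!$ rearrangements, and a non-decreasing one has at most $(j-1)!$.
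\end{proof}

\section{Upper bound for end-to-end learning}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $d\ge1$, $\LD(\cF)\le d$ and $N\ge4$, then $L_\cF(M)\le\Phi_d+11d(\log\ell)/\ell$.
\end{theorem}

\begin{proof}
Let $\tree$ be a tree of depth $m\ge1$ shattered by $\cF^{\etoe-M}$, and let $x_a$ be the prompt at node $a$.

\paragraph{Experts.}
An \emph{expert} is a pair $(v,V)$ of a node $v$ and a nonempty class $V\subseteq\cF$. Its \emph{route} starts at $v$ and descends to a leaf. At a node $a$ it takes the edge labeled $h_V^{\etoe-M}(x_a)$, or the left edge if neither edge has this label.

For each internal node $a$ on the route, let $a'$ be the child of $a$ that is off the route. The experts $(a',V')$ with $V'\in\cS(V,x_a)$ are \emph{offspring} of $(v,V)$. At most $N$ offspring of a given expert start at any given depth.

Suppose that $f\in V$ realizes a leaf $\beta$ in the subtree of $v$, and that the route does not end at $\beta$. Let $a$ be the last node of the route on the path to $\beta$. Then $f^{\etoe-M}(x_a)\ne h_V^{\etoe-M}(x_a)$. By Lemma~\ref{lem:split},
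\begin{equation}\label{eq:offspring}
\text{some offspring $(a',V')$ has $f\in V'$ and has $\beta$ in the subtree of $a'$.}
\end{equation}

\paragraph{Lineages.}
Let $E_0$ be the expert consisting of the root and $\cF$. Let $\tree'$ be the subtree at the child of the root that its route avoids. The depth of $\tree'$ is $n=m-1$, and from now on we measure depths in $\tree'$.

A \emph{lineage} is a sequence $E_1,\dots,E_j$ in which each $E_i$ is an offspring of $E_{i-1}$, and $E_1$ starts at the root of $\tree'$. The dimension drops at each step, so $j\le d$. If $u_i$ is the depth at which $E_{i+1}$ starts, then $1\le u_1<\dots<u_{j-1}$.

Set $\lambda:=\lceil\ell+\log\ell\rceil+5$, and call the lineage \emph{punctual} if $u_i\le i\lambda$ for all $i<j$. By Lemma~\ref{lem:parking}, the number of punctual lineages of length $j$ is at most
\[
A_j:=c_jN^j\lambda^{j-1}.
\]

Let $\beta$ be a leaf of $\tree'$. Applying \eqref{eq:offspring} repeatedly gives a lineage whose experts all start on the path to $\beta$ and whose last route ends at $\beta$. Let $E_1,\dots,E_j$ be its longest punctual initial segment. There are two cases.
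\begin{itemize}
\item The segment is the whole lineage. Then it determines $\beta$.
\item Otherwise $j<d$ and $j\lambda<u_j\le n$. The route of $E_j$ starts at depth at most $(j-1)\lambda$ and follows the path to $\beta$ down to depth $u_j-1\ge j\lambda$. So the segment determines the ancestor of $\beta$ at depth $j\lambda$, which leaves $2^{n-j\lambda}$ possibilities for $\beta$.
\end{itemize}
Counting the leaves of $\tree'$, we obtain
\begin{equation}\label{eq:count}
2^n\le\sum_{j=1}^dA_j+2^n\sum_{j=1}^{d-1}A_j2^{-j\lambda}.
\end{equation}

\paragraph{Estimates.}
Since $\ell\ge2$, we have $8\le\lambda\le5\ell$. Therefore $2^\lambda\ge32N\ell\ge2eN\lambda$ and $N\lambda\ge16\ell$. By \eqref{eq:cj},
\[
16\ell\le A_{j+1}/A_j\le2^{\lambda-1}.
\]
Also $A_12^{-\lambda}\le1/(32\ell)$. Summing geometric series, the first sum in \eqref{eq:count} is at most $A_d/(1-\frac1{16\ell})$ and the second is at most $\frac1{16\ell}$. Thus $2^n\le A_d(1-\frac1{16\ell})^{-2}$.

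Finally, use $\log(1-x)\ge-2x$ for $0\le x\le\frac12$, together with $\lambda\le\ell+7\log\ell$:
\[
m=n+1\le\Phi_d+(d-1)\log\frac\lambda\ell+\frac1{4\ell}\le\Phi_d+\frac{11d\log\ell}{\ell}.\qedhere
\]
\end{proof}

\section{Lower bound for end-to-end learning}\label{sec:lower}

\subsection{The hard class}

The generators will be indexed by vectors $g\in\N^d$. A \emph{test} consists of a coordinate $j\in[d]$ and distinct positive integers $a_1,\dots,a_k$, where $k\le K-1$. Its outcome on $g$ is $i$ if $g_j=a_i$, and $0$ if there is no such $i$.

A \emph{program} $P$ is a finite $K$-ary decision tree with tests at the internal nodes and bits at the leaves. Its output on $g$ is denoted $P(g)$. To \emph{scan} coordinate $j$ against a finite set $Z\subset\N_+$ means to decide whether $g_j\in Z$, and to find $g_j$ if so. This takes $\lceil|Z|/(K-1)\rceil$ tests.

Enumerate all programs as $P_1,P_2,\dots$. To define $f_g$ on a string $0^n1y$ with $n\ge1$, walk down $P_n$ according to the symbols of $y$.
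\begin{itemize}
\item If the walk reaches a leaf, possibly before $y$ is exhausted, then $f_g(0^n1y)$ is the bit at that leaf.
\item Otherwise the walk ends at a test, and $f_g(0^n1y)$ is the outcome of that test on $g$.
\end{itemize}
On all other strings $f_g$ is $0$. Let $\cU_d:=\{f_g:g\in\N^d\}$. From the prompt $0^n1$, the generator $f_g$ writes the test outcomes of $P_n$ and then repeats its output. Hence
\begin{equation}\label{eq:program}
f_g^{\etoe-M}(0^n1)=P_n(g)\qquad\text{whenever $P_n$ has depth at most $M-1$.}
\end{equation}

\begin{lemma}\label{lem:dimU}
We have $\LD(\cU_d)=d$.
\end{lemma}

\begin{proof}
Let the learner predict with $f_{g'}$, where $g'$ contains the coordinates discovered so far and zeros elsewhere. It can err only on a test of an undiscovered coordinate with a nonzero outcome, and that outcome reveals the coordinate. So $\LD(\cU_d)\le d$.

Conversely, for each $j$ choose a string on which the test ``$g_j=1$'' is performed. These $d$ strings are shattered by the $f_g$ with $g\in\{0,1\}^d$.
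\end{proof}

\subsection{A questioning game}

Fix $K,M\ge2$. A \emph{strategy of length $m$} asks $m$ programs of depth at most $M-1$, one at a time. After each it receives an arbitrary bit as the answer, and it may adapt to the answers. The strategy is \emph{sound} if every sequence of $m$ answers agrees with the outputs of the asked programs on some $g\in\N^d$.

Let $Q(d)$ be the largest length of a sound strategy. By \eqref{eq:program}, a sound strategy is a shattered tree. Also, sound strategies for disjoint sets of coordinates can be played one after the other. Thus
\begin{equation}\label{eq:Q}
L_{\cU_d}(M)\ge Q(d),\qquad Q(d_1+d_2)\ge Q(d_1)+Q(d_2).
\end{equation}

\begin{lemma}\label{lem:nonadaptive}
There is a non-adaptive sound strategy of length $d\lfloor\ell\rfloor$. In particular, both $Q(d)$ and $\Nat(\cU_d^{\etoe-M})$ are at least $d\lfloor\ell\rfloor$.
\end{lemma}

\begin{proof}
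Let $k=\lfloor\ell\rfloor$. For $j\in[d]$ and $i\in[k]$, ask whether $g_j$ is one of the $2^{k-1}$ numbers $a\in[2^k]$ for which the $i$-th binary digit of $a-1$ is $1$. As $2^{k-1}\le N/2$, this takes at most $\lceil M/2\rceil\le M-1$ tests. Every sequence of answers is given by some $g\in[2^k]^d$.
\end{proof}

\subsection{A strategy with delayed reproduction}

The next lemma is the core of the lower bound. In it, $B$ is the size of a brood, $w$ is the waiting time, and $j\mu$ is the deadline for generation $j$.

\begin{lemma}\label{lem:population}
Let $w\ge1$ and $\mu\ge w+2$ be integers, and let $B$ be a positive multiple of $2^\mu$. Suppose that
\begin{equation}\label{eq:budget}
d+\frac{B(1+d2^{-w})}{K-1}\le M-1.
\end{equation}
Then $Q(d)\ge\bigl\lfloor\log\bigl(2c_dB^d(\mu-w-1)^{d-1}\bigr)\bigr\rfloor$.
\end{lemma}

\begin{proof}
An \emph{individual of generation $j$} is a sequence $p\in\N_+^j$, where $j\le d$. It represents the vector $\bar p=(p,0,\dots,0)\in\N^d$. The strategy maintains a finite set of \emph{living} individuals whose vectors agree with all answers so far.

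\paragraph{The form of a round.}
Round $0$ asks whether $g_1\in[B]$. If the answer is yes, the living individuals are $(1),\dots,(B)$. Otherwise they are $(B+1),\dots,(2B)$. We call these $B$ individuals the \emph{brood} of the empty sequence, born in round $0$.

In round $t\ge1$, the strategy assigns a bit $y(p)$ to each living individual $p$, and declares some living individuals of generation less than $d$ \emph{fertile}. Let $Z_t:=\{(t+1)B+1,\dots,(t+2)B\}$. The strategy asks a program $P$ that mentions only integers up to $(t+2)B$ and satisfies
\begin{equation}\label{eq:round}
\begin{aligned}
P(\bar p)&=y(p)&&\text{for every living $p$,}\\
P(\overline{pz})&=1-y(p)&&\text{for every fertile $p$ and every $z\in Z_t$.}
\end{aligned}
\end{equation}
The individuals whose bit differs from the answer die. Each fertile $p$ that dies is replaced by its brood $\{pz:z\in Z_t\}$, born in round $t$.

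No earlier test mentions $0$ or an element of $Z_t$. So $\overline{pz}$ and $\bar p$ give the same output in all earlier rounds. Together with \eqref{eq:round}, this shows that living individuals continue to agree with all answers.

\paragraph{The schedule.}
The \emph{timetable} of an individual of generation $j\ge1$ is $(u_1,\dots,u_{j-1})$, where $u_i$ is the round in which its prefix of length $i+1$ was born. We set $u_0=0$. The living individuals with a given timetable form a \emph{cohort}. In round $t$ an individual is \emph{young} if $t\le u_{j-1}+w$, and \emph{adult} otherwise. All members of a brood, or of a cohort, have the same status.

In rounds $t=1,\dots,d\mu$ the strategy acts as follows.
\begin{enumerate}
\item It first discards, without offspring, the living individuals of every generation $j$ with $t>j\mu$.
\item In each young brood and in each adult cohort, it assigns $0$ to exactly half of the living members and $1$ to the others.
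\item It declares fertile exactly the living adults of generation less than $d$.
\end{enumerate}
Call $(u_1,\dots,u_{j-1})$ \emph{admissible} if $j\le d$ and $u_{i-1}+w<u_i\le i\mu$ for all $1\le i<j$. We claim that, whatever the answers, the exact splits are possible, only admissible timetables occur, and for each admissible timetable
\begin{equation}\label{eq:cohort}
\text{the cohort has exactly $B^j2^{-t}$ members after round $t$, for $u_{j-1}\le t\le j\mu$.}
\end{equation}

We use induction on $t$, the case $t=0$ being clear. Consider a cohort of generation $j$ that takes part in round $t$, so $t\le j\mu$. It has $B^j2^{-(t-1)}$ members. This number is even, because $2^{j\mu}$ divides $B^j$. A young brood has $B2^{-a}$ living members for some $a<w$, which is also even. So the splits are possible, and exactly half of the cohort dies.

The cohort is fertile precisely when $j<d$ and $t>u_{j-1}+w$, that is, when $(u_1,\dots,u_{j-1},t)$ is admissible. In that case its $B^j2^{-t}$ dying members leave $B^{j+1}2^{-t}$ offspring, and these form the cohort of the extended timetable. This proves the claim.

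\paragraph{The length of the strategy.}
Let $S$ be the number of admissible timetables of generation $d$. By \eqref{eq:cohort}, after round $d\mu$ there are $R=SB^d2^{-d\mu}$ living individuals, all adults of generation $d$. The strategy continues for $\lfloor\log R\rfloor$ more rounds. In each it splits the living individuals as evenly as possible and declares none fertile. At least one survives, so the strategy is sound. Its length is
\[
1+d\mu+\lfloor\log R\rfloor=\lfloor\log(2SB^d)\rfloor.
\]

To bound $S$, put $\nu=\mu-w-1$. Every non-decreasing sequence $(v_1,\dots,v_{d-1})$ with $1\le v_i\le i\nu$ gives a different admissible timetable, namely $u_i=v_i+i(w+1)$. By Lemma~\ref{lem:parking}, $S\ge c_d\nu^{d-1}$, as required.

\paragraph{The programs.}
It remains to achieve \eqref{eq:round} with depth at most $M-1$. Fix a round $t\ge1$, and give a \emph{roster} to each brood born earlier. The roster of a young brood consists of the last coordinates of its living members. The roster of any other brood consists of the last coordinates of the $B2^{-w}$ members that survived its $w$ rounds of youth.

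An individual has at most one brood, and a living individual has none. The program holds a sequence $p$, initially empty, and proceeds as follows.
\begin{enumerate}
\item While $p$ has a brood, it scans coordinate $|p|+1$ against the roster of that brood. If it finds $z$, it replaces $p$ by $pz$. Otherwise it outputs $0$.
\item If $p$ has no brood and is not living, it outputs $0$.
\item If $p$ is living and not fertile, it outputs $y(p)$.
\item If $p$ is fertile, it scans coordinate $|p|+1$ against $Z_t$. It outputs $1-y(p)$ if there is a match, and $y(p)$ otherwise.
\end{enumerate}
A living individual is on the roster of the brood it belongs to. So is each of its nonempty proper prefixes, since they were once fertile and hence adult. The loop therefore stops at $p$ on each of the inputs $\bar p$ and $\overline{pz}$ in \eqref{eq:round}, and \eqref{eq:round} holds.

On any input, each coordinate is scanned at most once. A scan against more than $B2^{-w}$ integers uses either $Z_t$ or the roster of a young brood. Such a scan is always the last one, because the individuals on a young roster are living and not fertile. The depth is therefore at most
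\[
(d-1)\left\lceil\frac{B2^{-w}}{K-1}\right\rceil+\left\lceil\frac{B}{K-1}\right\rceil
\le d+\frac{B(1+d2^{-w})}{K-1}\le M-1.
\]
The single scan in round $0$ also obeys this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper}, since dimensions are integers. The middle inequality follows from Lemma~\ref{lem:dimU}. For the lower bound, put
\[
b:=\lfloor\min\{\ell,\sqrt M\}\rfloor,\qquad \eta:=\frac{\log\ell}{b}\le2\eps .
\]
By \eqref{eq:Q}, it suffices to prove $Q(d)\ge\lfloor\Phi_d-256d\eta\rfloor$. From \eqref{eq:cj} and $\log\ell\ge1$ we have
\begin{equation}\label{eq:Phibounds}
\Phi_j\le j\log(eN\ell)\ \text{ for all $j$},\qquad
\Phi_j\ge j\log(eN\ell)-3\log\ell\ \text{ for $j\le\ell$}.
\end{equation}

\paragraph{Case 1: $b<64$.}
Lemma~\ref{lem:nonadaptive} and \eqref{eq:Phibounds} give $Q(d)\ge d\ell-d\ge\Phi_d-4d\log\ell\ge\Phi_d-256d\eta$.

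\paragraph{Case 2: $b\ge64$ and $d\le b$.}
Let $w=\lceil2\log\ell\rceil$ and $\mu=\lfloor\ell-\log\ell\rfloor$. Since $\ell\ge64$,
\[
\mu-w-1\ge\ell-4\log\ell\ge\ell/2.
\]
Let $B$ be the largest multiple of $2^\mu$ that is at most $N(1-3/b)$. As $2^\mu\le N/b$, we have $B\ge N(1-4/b)$. Using $d2^{-w}\le1/b$ and $M\ge b^2$,
\[
\frac{B(1+d2^{-w})}{K-1}\le M\Bigl(1-\frac2b\Bigr)\le M-2b\le M-1-d.
\]
So \eqref{eq:budget} holds, and Lemma~\ref{lem:population} gives
\[
Q(d)\ge\left\lfloor\Phi_d+d\log\Bigl(1-\frac4b\Bigr)+(d-1)\log\Bigl(1-\frac{4\log\ell}{\ell}\Bigr)\right\rfloor
\ge\lfloor\Phi_d-16d\eta\rfloor .
\]

\paragraph{Case 3: $b\ge64$ and $d>b$.}
Write $d=d_1+\dots+d_k$ with $1\le d_i\le b$ and $k=\lceil d/b\rceil\le2d/b$. By \eqref{eq:Q}, Case~2 and \eqref{eq:Phibounds},
\[
Q(d)\ge\sum_{i=1}^k(\Phi_{d_i}-16d_i\eta-1)\ge d\log(eN\ell)-16d\eta-4k\log\ell\ge\Phi_d-24d\eta.\qedhere
\]
\end{proof}

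\begin{proof}[Proof of Corollary~\ref{cor:main}]
Fix $d$ and $K$, and let $\delta_X$ be the maximum of $Cd\eps$ over $M\in[X,2X]$. Then $\delta_X\to0$, which gives the first assertion. For $M\in[X,2X]$, we have $\Lambda_K(d,M)=\lfloor\Phi_d\rfloor$ unless $\Phi_d$ is within $\delta_X$ of an integer. As a function of real $M\in[X,2X]$, the quantity $\Phi_d$ has derivative at least $1/(2X)$ and increases by at most $2d$. So the exceptional $M$ lie in $O(d)$ intervals of length at most $4\delta_XX$. Their number is $o(X)$, and hence they have density zero.

The second item holds because $\eps$ is bounded for fixed $K$ and $\log(2c_d)=O(d)$. For the third, Lemma~\ref{lem:nonadaptive} and Theorem~\ref{thm:upper} give $d(\ell-1)\le\Lambda_K(d,M)\le d(\ell+\log\ell+O(1))$.
\end{proof}

\section{The statistical setting}\label{sec:vc}

We use the standard bound $H(p)\le2\sqrt{p(1-p)}$ on the binary entropy function; see \cite{Top}.

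\begin{proof}[Proof of Theorem~\ref{thm:vc}]
The lower bound is Lemma~\ref{lem:nonadaptive}. For the upper bound, suppose that $x_1,\dots,x_m$ are Natarajan-shattered by $\cF^{\etoe-M}$ and that $m>d(\ell+5)$. Choose one generator for each of the $2^m$ patterns, and call the resulting class $V_d$. Define
\[
\sigma_j:=j\gamma+2\sum_{i=1}^j\log\frac{2d}{i}\qquad(0\le j\le d),
\]
where $\gamma$ is chosen so that $\sigma_d=m$. Since $2\sum_{i\le d}\log(2d/i)\le d(2+2\log e)<5d$, we have $\gamma>\ell$. The increments of $\sigma_j$ decrease and $\sigma_0=0$, so $\sigma_j\ge jm/d$.

We construct classes $V_d\supseteq\dots\supseteq V_0$ with $\LD(V_j)\le j$ and $\log|V_j|\ge\sigma_j$. Suppose $V_j$ is given, where $j\ge1$. Let $p_i\le1/2$ be the fraction of $V_j$ that gives $x_i$ the less frequent of its two labels. The members of $V_j$ have distinct patterns, so subadditivity of entropy yields
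\[
\sum_{i=1}^mH(p_i)\ge\log|V_j|\ge\frac{jm}{d}.
\]
Hence $p_i\ge(j/2d)^2$ for some $i$. At least $p_i|V_j|$ members of $V_j$ answer $x_i$ differently from $h_{V_j}$. By Lemma~\ref{lem:split}, some $V_{j-1}\in\cS(V_j,x_i)$ satisfies
\[
\log|V_{j-1}|\ge\sigma_j-2\log\frac{2d}{j}-\ell=\sigma_{j-1}+\gamma-\ell>\sigma_{j-1},
\]
and $\LD(V_{j-1})\le j-1$. At the last step we get $|V_0|>1$ and $\LD(V_0)=0$, a contradiction.
\end{proof}

\section{The taxonomy of end-to-end learning}\label{sec:taxonomy}

\subsection{How fast a mistake bound can rise}

If $x'$ is $x$ followed by the first $k$ tokens that $f$ generates from $x$, then
\begin{equation}\label{eq:shift}
f^{\etoe-(M+k)}(x)=f^{\etoe-M}(x').
\end{equation}

\begin{lemma}\label{lem:rise}
If $\LD(\cF)=d<\infty$, then for all $M,k\ge1$,
\[
L_\cF(M+k)\le7L_\cF(M)+4d\log(4Kk).
\]
In particular, all values of $L_\cF$ are finite.
\end{lemma}

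\begin{proof}
We may assume that $D:=L_\cF(M)$ is finite. Let $\cA$ and $\cB$ be optimal learners for $\cF$ and $\cF^{\etoe-M}$. Consider a tree of depth $m$ shattered by $\cF^{\etoe-(M+k)}$. We encode each leaf by walking down to it with a generator $f$ that realizes it.

At a node with prompt $x$, feed $\cA$ the $k$ next-token examples that $f$ produces from $x$. This yields $x'$. Then feed $\cB$ the example $(x',f^{\etoe-M}(x'))$. By \eqref{eq:shift}, its label is the label of the next edge. The \emph{suggested} edge is the one labeled by the prediction of $\cB$, or the left edge if there is no such edge. Whenever the walk avoids the suggested edge, $\cB$ has made a mistake.

Record the positions and correct symbols of the at most $d$ mistakes of $\cA$. Record also the at most $D$ depths at which the walk avoids the suggested edge. From this record we can replay both learners and recover the leaf. Therefore
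\[
2^m\le\left(\sum_{i\le d}\binom{mk}{i}K^i\right)\left(\sum_{i\le D}\binom mi\right)
\le(4Kk)^d\Bigl(1+\frac1{4k}\Bigr)^{mk}\cdot4^D\Bigl(\frac54\Bigr)^m.
\]
Since $\frac14\log e+\log\frac54<0.7$, we get $0.3m\le2D+d\log(4Kk)$, which implies the inequality. Finiteness follows by taking $M=1$.
\end{proof}

In dimension one, both leading coefficients can be reduced to one. We use the convention $L_\cF(0)=0$.

\begin{lemma}\label{lem:riseone}
Let $\cF$ be binary with $\LD(\cF)=1$. For all $M\ge0$ and $k\ge1$,
\[
L_\cF(M+k)\le L_\cF(M)+\log k+\log(L_\cF(M)+1)+1.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} with generation length $k$. The subclasses it gives are singletons. So for each prompt $x$, all but at most $k$ members of $\cF$ generate the same first $k$ tokens as $h_\cF$. Call the exceptions the \emph{suspects} of $x$.

If $M=0$, predict with $h_\cF$ until the first mistake, and then run the halving algorithm on the suspects of that prompt. This makes at most $1+\log k$ mistakes.

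If $M\ge1$, let $\cB$ learn $\cF^{\etoe-M}$ with at most $D=L_\cF(M)$ mistakes. Given $x$, append the $k$ tokens generated by $h_\cF$ and return the prediction of $\cB$ on the resulting string. Update $\cB$ only on rounds with a mistake.

Suppose $D+1$ mistakes occur. Then the examples fed to $\cB$ cannot all be labeled by $f_\star^{\etoe-M}$. By \eqref{eq:shift}, the target $f_\star$ was a suspect in one of those rounds. Halving on these at most $k(D+1)$ candidates makes at most $\log(k(D+1))$ further mistakes.
\end{proof}

\subsection{Realizing the envelope}

Fix a rate $r$. For $M\ge1$ and $k\ge0$, its envelope satisfies
\begin{equation}\label{eq:env}
1\le\hat r(M)\le\min\{r(M),\log(M+1)\},\qquad \hat r(M+k)\le\hat r(M)+\log(k+1).
\end{equation}
The last inequality follows from $M+k-s+1\le(M-s+1)(k+1)$.

Our class consists of modifications of a baseline generator, where each modification triggers a delayed output. This device comes from the construction in \cite{DMM}, which is attributed there to Hanneke and Moran. The new ingredient is the use of dyadic intervals, which controls the dimension at all the other horizons.

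For $s\ge2$, let $n_s=\lfloor\hat r(s)\rfloor$ and $J_s=\{0,\dots,2^{n_s}-1\}$. Let $\cD_s$ be the family of dyadic intervals $\{a2^i,\dots,(a+1)2^i-1\}$ properly contained in $J_s$. By \eqref{eq:env}, each $I\in\cD_s$ has $|I|\le\lfloor(s+1)/2\rfloor\le s-1$. Give each pair $(s,I)$ its own prompt $x_{s,I}$ of the form $0^n1$.

The baseline $f_\circ$ equals $1$ exactly on the strings
\[
x_{s,I}\,0^j\,1\,0^{s-2-j}\qquad(s\ge2,\ I\in\cD_s,\ 0\le j<|I|).
\]
For $a\in J_s$, let $f_{s,a}$ agree with $f_\circ$, except that
\[
f_{s,a}\bigl(x_{s,I}\,0^{a-\min I}\bigr)=1\qquad\text{for every $I\in\cD_s$ that contains $a$.}
\]
Let $\cF_r:=\{f_{s,a}:s\ge2,\ a\in J_s\}$.

\begin{lemma}\label{lem:realize}
We have $\LD(\cF_r)=1$ and $\lfloor\hat r(M)\rfloor\le L_{\cF_r}(M)\le\hat r(M)+5$ for all $M\ge1$.
\end{lemma}

\begin{proof}
On any string, at most one member of $\cF_r$ differs from $f_\circ$. So a learner that follows $f_\circ$ knows the target after one mistake. As $|\cF_r|>1$, we get $\LD(\cF_r)=1$. This also settles $M=1$, since $\hat r(1)=1$. Assume from now on that $M\ge2$.

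\paragraph{Trajectories.}
Consider first a prompt that is not of the form $x_{s,I}0^i$. If it has at most one $1$, then $f_\circ$ and all members of $\cF_r$ generate only zeros. If it has at least two, they agree on all of its extensions. In both cases every member of $\cF_r$ answers as $f_\circ$ does.

Now consider the prompt $x_{s,I}0^i$. If $a\in I$ and $j:=a-\min I\ge i$, then $f_{s,a}$ extends it to
\[
x_{s,I}\,0^j\,1\,0^{s-2-j}\,1\,000\cdots .
\]
The ones after $x_{s,I}$ are at positions $j+1$ and $s$, and the answer is the token at position $i+M$. All other members of $\cF_r$, and $f_\circ$, generate only zeros. So the set $Y=\{a\in J_s:f_{s,a}^{\etoe-M}(x_{s,I}0^i)=1\}$ satisfies
\begin{equation}\label{eq:Y}
|Y|\le1\ \text{ if } i+M\ne s,\qquad
Y=\{a\in I:a\ge\min I+i\}\ \text{ if } i+M=s.
\end{equation}

\paragraph{Lower bound.}
Take $s=M$ and $i=0$. By \eqref{eq:Y}, the prompt $x_{M,I}$ asks whether $a\in I$. Binary search on $J_M$ is then a shattered tree of depth $n_M$.

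\paragraph{Upper bound.}
The learner follows $f_\circ^{\etoe-M}$ until its first mistake. That mistake reveals the index $s$ of the target $f_{s,a}$. Afterwards, only prompts $x_{s,I}0^i$ with this $s$ have an unknown answer.

On such prompts with $i+M\ne s$, the learner predicts $0$. By \eqref{eq:Y}, a mistake there identifies the target, so this costs at most one more mistake.

The remaining prompts have $i=k:=s-M\ge0$. For them $Y$ is an interval, which is empty unless $|I|\ge k+1$. The number of $I\in\cD_s$ with $|I|\ge k+1$ is at most
\[
\frac{2\cdot2^{n_s}}{k+1}\le2\cdot2^{\hat r(M)},
\]
by \eqref{eq:env}. The endpoints of the corresponding sets $Y$ cut $J_s$ into at most $1+4\cdot2^{\hat r(M)}\le5\cdot2^{\hat r(M)}$ cells. The answers to these prompts depend only on the cell containing $a$, so the learner runs the halving algorithm on the cells. In total it makes at most $2+\hat r(M)+\log5\le\hat r(M)+5$ mistakes.
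\end{proof}

\subsection{Proofs of Theorem~\ref{thm:taxonomy} and Theorem~\ref{thm:envelope}}

\begin{proof}[Proof of Theorem~\ref{thm:taxonomy}]
Clearly (b) implies (a). Assume (a). Since $L_\cF$ is finite and $r\ge1$, the ratio $(1+L_\cF(M))/r(M)$ lies between two positive constants for all $M\ge1$. Lemma~\ref{lem:rise} then gives (c).

Assume (c), where we may take $A\ge1$. For $1\le s\le M$ we have $r(M)\le A(r(s)+\log(M-s+1))$. For the term $s=0$ of the envelope, we have
\[
r(M)\le A(r(1)+\log M)\le A(r(1)+1)\log(M+1).
\]
Hence $\hat r\le r\le A(r(1)+1)\hat r$. By Lemma~\ref{lem:realize} and $\hat r\ge1$, we also have $\hat r/2\le L_{\cF_r}\le6\hat r$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
The first item is Lemma~\ref{lem:realize}, and it implies the ``if'' direction of the second.

For the converse, suppose that $\cF$ is binary, $\LD(\cF)=1$ and $L_\cF=(1+o(1))r$. Fix $\delta>0$. There is a constant $A_\delta$ such that
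\[
L_\cF(s)+\log(L_\cF(s)+1)+1\le(1+\delta)r(s)+A_\delta\qquad\text{for all $s\ge0$.}
\]
It follows that $L_\cF(M)\le(1+\delta)(r(s)+\log(M-s+1))+A_\delta$ for all $0\le s\le M$. This is immediate for $s=M$, and follows from Lemma~\ref{lem:riseone} for $s<M$.

Minimizing over $s$ gives $L_\cF(M)\le(1+\delta)\hat r(M)+A_\delta$. Since $r\to\infty$, we obtain $\liminf\hat r/r\ge1/(1+\delta)$. As $\delta$ is arbitrary and $\hat r\le r$, we conclude that $\hat r=(1-o(1))r$.
\end{proof}

\end{document}
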